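# Steering U-turn Chains in the Large-Vocabulary Random Hierarchy Model: Metropolis Can Be Slow at Every Magnitude Where Biased Masking Mixes in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model for a distribution $P$ can be steered towards $P_H\propto Pe^{-H}$ by proposing forward–backward moves, or U-turns, and applying a Metropolis test. Kang et al. observed that small moves may be trapped while large moves are too coarse, and left this trade-off open. We analyze it in the Random Hierarchy Model with an exact denoiser, a large fixed vocabulary, and sentence length $d\to\infty$.

First, there are arbitrarily weak additive energies for which no magnitude works. If masked positions are chosen independently of the sentence, grammar and energy, every prescribed schedule of mask sizes needs $d^{\log_s(1/f)-o(1)}$ steps to mix, where $f$ is the rule density and $s$ the branching factor. For sufficiently sparse rules it needs $\exp(d^{\xi})$ steps, for some $\xi>0$.

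Second, this obstruction disappears when the energy chooses the mask, in the manner of Swendsen and Wang. The resulting chain uses the same denoiser and never rejects. At fixed rule density it mixes in $O(\log d)$ steps for every energy of any fixed range and strength, once the vocabulary is large enough in terms of these parameters. For sparse rules it does so for all sufficiently weak energies, with arbitrary interaction geometry.

## 1 Introduction

Many uses of a generative model require samples from a modified distribution $P_H(x)\propto P(x)e^{-H(x)}$, where $P$ has been learned and the energy $H$ is supplied afterwards. The difficult case is an extensive energy, such as a score summed over the words or $n$-grams of a text. Then $P_H$ typically lives on a set of exponentially small $P$-probability, and filtering independent samples is useless.

Kang, Levi, Wegner, Korchinski and Wyart [1] proposed to sample $P_H$ with *U-turn chains*: mask part of the current sentence, denoise it, and apply a Metropolis test. They studied the case $H=0$ in the Random Hierarchy Model (RHM) [2] and on real data. They found that small moves can leave high-level latent variables frozen, and that large moves release them. They also noted the resulting tension for steering, since large moves cannot follow the energy. This leaves two questions. Does some magnitude, or schedule of magnitudes, achieve both goals? If not, can U-turns be steered efficiently in another way?

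We answer both questions for the RHM with an exact denoiser and a large vocabulary (Theorem 1).

(i) **No magnitude works in general.** For suitable additive word scores, the Metropolis chain keeps its root label for $d^{\log_s(1/f)-o(1)}$ steps at fixed rule density $f$. For sufficiently sparse rules it does so for a stretched-exponential time. The schedule of magnitudes may be tuned to the energy in advance, provided that the mask of a given size is drawn without looking at the sentence, grammar or energy.

(ii) **Steering the forward process removes the obstruction.** Protect well-scoring parts of the sentence at random, mask the rest, and denoise. At fixed rule density this chain mixes in $O(\log d)$ steps for all energies of any fixed range and strength, if the vocabulary is large enough in terms of these parameters. For sparse rules it mixes in $O(\log d)$ steps for all weak energies. Both statements cover the energies used in (i).

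The result for strong energies follows from a criterion valid for a broad class of hierarchical models (Theorem 2). If the protected tokens reveal little about the latents at one finite level, the chain contracts relative entropy at a rate independent of $d$.

### 1.1 Additional related works

**Monte Carlo with masked diffusion models.** Phunyaphibarn and Sung [5] also steer discrete diffusion with a Markov chain on clean samples. Jeon, Vuong and Tao [6] obtain quadratic complexity by a backtracking walk guided by a verifier for partially masked states. The chain studied here evaluates the energy only on complete sentences. Lou et al. [7] design remasking rules that satisfy detailed balance at a fixed noise level.

**Auxiliary-variable dynamics.** The kernel of Section 2.2 is an instance of the construction of Swendsen–Wang [8] and Edwards–Sokal [9]. It is essentially the field dynamics of [10], in the event-based form of [11], with the denoiser performing the resampling step. Our contribution is its analysis on hierarchical data. The mixing results of [10–12] rest on influence bounds that hold under all pinnings. Bounds of this kind on tokens fail for sparse grammars, where one token can control polynomially many others (Section 5.2).

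**Dynamics on trees.** The loss of the class in a single U-turn was studied in [3, 4]. Deducing fast mixing from the decay of root–leaf correlations is an idea from the theory of Glauber dynamics on trees [13–15]. In our setting only the leaves are accessible, updates are global, and the energy couples different branches, so the target is no longer a Markov field on the given tree.

## 2 General Formalism

### 2.1 Energies and Metropolis U-turns

Let $P$ be a distribution on sentences $x\in[v]^d$. All chains run on its support. We assume an exact denoiser: given a set $\Lambda$ of *pinned* positions, it samples from $P(\cdot\mid x_\Lambda)$. This takes at most $d$ evaluations of conditional marginals.

Up to an additive constant, we write energies as
$$H(x)=-\sum_\alpha h_\alpha(x),\qquad 0\le h_\alpha\le \bar h_\alpha,$$
where $h_\alpha$ depends only on the tokens in a nonempty *window* $I_\alpha\subset[d]$.

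- The energy has *strength* $\beta$ if $\sum_{\alpha:\,i\in I_\alpha}\bar h_\alpha\le\beta$ for all $i$.
- It has *range* $r$ if every window is an interval of length at most $r$.
- A *word score* of strength $\beta$ is an energy $H(x)=-\beta\sum_i\mathbf 1\{x_i\in G_i\}$ with $G_i\subset[v]$.

For arbitrary windows we use the norm
$$\|H\|_\Gamma=\max_i\sum_{\alpha:\,i\in I_\alpha}\Gamma^{|I_\alpha|}\,\bar h_\alpha .$$

The *Metropolis U-turn* with mask $J$ proposes $x'\sim P(\cdot\mid x_{J^c})$ and accepts with probability $\min(1,e^{H(x)-H(x')})$. It is reversible for $P_H$ [1].

A *mask scheme* specifies, for each $d$ and $j$, a distribution on masks of size $j$. Examples are uniform subsets and contiguous windows. The scheme is fixed before the grammar and energy. A *schedule* is a sequence of mask sizes. It may be random and may depend on the grammar and energy, but it is chosen independently of the trajectory. Masking each token with probability $\rho$, annealing $\rho$, and alternating between magnitudes are all covered.

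### 2.2 Steering the forward process

A *steered U-turn* from $x$ has two stages.

1. Protect each term $\alpha$ independently with probability $1-e^{-h_\alpha(x)}$. Let $\omega$ be the set of protected terms and $\Lambda=\bigcup_{\alpha\in\omega}I_\alpha$.
2. Mask all positions outside $\Lambda$ and draw $x'\sim P(\cdot\mid x_\Lambda)$.

Call this kernel $U_H$. The constant single-site terms $h_i=\log(1/\rho)$ give the ordinary U-turn with masking rate $\rho$.

**Proposition 1.** *The kernel $U_H$ is ergodic and reversible for $P_H$.*

**Proof.** Following [9], define
$$\pi(x,\omega)\propto P(x)\prod_{\alpha\in\omega}\big(e^{h_\alpha(x)}-1\big),\qquad Y=(\omega,x_\Lambda).\tag{1}$$
The marginal of $x$ is $P_H$, and stage 1 samples $\pi(\omega\mid x)$. The product in (1) is a function of $Y$, so $\pi(x\mid Y)=P(x\mid x_\Lambda)$. Hence
$$P_H(x)U_H(x,x')=\mathbb E_\pi[\pi(x\mid Y)\,\pi(x'\mid Y)],$$
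which is symmetric. The event $\omega=\emptyset$ makes every transition probability positive. $\square$

For $0<\delta<1$, let $t_{\rm mix}(\delta)$ be the number of steps after which $U_H$ is within total variation distance $\delta$ of $P_H$ from every start.

## 3 Steering and mixing in the Random Hierarchy Model

### 3.1 The model and the main result

The RHM lives on an $s$-ary tree of depth $L$ with $d=s^L$ leaves. Levels are counted from the leaves. At each level, each of the $v$ symbols has $m$ production rules, given by a uniformly random injection $[v]\times[m]\to[v]^s$. These injections are independent across levels. We draw them once for all levels, so that all depths share one probability space.

The root label, or *class*, is uniform, and each node chooses uniformly among the rules of its label. A valid sentence determines all its latent labels. The rule density is $f=m/v^{s-1}$.

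We say that $H$ **traps Metropolis for $n$ steps** if both of the following hold:

- every class has $P_H$-probability at most $1/4$;
- under every schedule, the Metropolis chain started from $P_H$ keeps its class during the first $n$ steps with probability at least $3/4$.

From some starting sentence, the chain is then still at total variation distance at least $1/2$ from $P_H$.

**Theorem 1.** *Fix $s\ge2$ and a mask scheme. Each of (a) and (b) holds with probability tending to one over the rules as $v\to\infty$.*

**(a) Fixed density.** *Fix $f_0>0$, $r\ge1$ and any $\beta>0$, and let $f\ge f_0$. There is $C=C(s,v,f_0,r,\beta)$ such that:*

1. *for every $L$ and every energy of range $r$ and strength $\beta$, the steered chain has $t_{\rm mix}(\delta)\le C\log(d/\delta)$;*
2. *for all large $L$, some word score of strength $\beta$ traps Metropolis for $d^{\log_s(1/f)}/(\log d)^C$ steps.*

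**(b) Sparse rules.** *Fix $0<\theta<(s-1)/2$ and let $m=\lceil v^\theta\rceil$. There are $\Gamma,\xi>0$, depending only on $s$ and $\theta$, such that:*

1. *for every $L$ and every energy with $\|H\|_\Gamma\le1$, the steered chain has $t_{\rm mix}(\delta)\le\lceil\log_2(d/\delta)\rceil$;*
2. *for each $0<\beta\le1/\Gamma$ and all large $L$, some word score of strength $\beta$ traps Metropolis for $\exp(d^\xi)$ steps.*

At fixed accuracy, the steered chain uses $O(d\log d)$ denoiser evaluations. Even if a Metropolis step is charged a single evaluation, this is a superpolynomial gain in (b). In (a) it is a polynomial gain whenever $f<1/s$, that is, below the inversion threshold predicted in [1].

### 3.2 Two criteria for general hierarchies

A *hierarchical model* is a rooted ordered tree with leaves at level $0$, root at level $K$, and between $2$ and $S$ children per internal node. Each node $u$ has a label $\sigma_u\in[v]$, and the leaf labels form the sentence $x$. The leaves below $u$ form an interval, its *span*.

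The root label has an arbitrary law. Given $\sigma_u=a$, the tuple $A_u$ of its children's labels is drawn from a rule distribution $R_u(a,\cdot)$. Rules may be ambiguous and nonuniform. Let $R_{\min}$ be the smallest positive probability in the rules and the root law. We extend (1) to a law $\pi(\sigma,\omega)$ by replacing $P(x)$ with $P(\sigma)$.

Let $\epsilon_k\in[0,1]$ be the smallest number such that
$$P(\sigma_w=c\mid\sigma_u=a')\ge(1-\epsilon_k)\,P(\sigma_w=c\mid\sigma_u=a)$$
for all $u$ at level $k$, all children $w$ of $u$, and all $a,a',c$. This condition concerns one child at a time, so the children together may still determine their parent. Level $k$ is *good* if $\epsilon_k\le1/(100S)$. Set
$$p=\frac1{100S^2},\qquad\gamma=\frac1{\log_2(32S)}.$$
The model is *stable above level $k_0$* if, for each $k_0<k<K$, at most $\gamma(k-k_0)$ of the levels $k_0+1,\dots,k$ fail to be good. Appendix B shows that the RHM is stable once its levels are grouped into blocks of constant height.

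Given pins taken from a valid sentence, let $\mu_u(a)$ be the probability of generating the pinned tokens in the span of $u$ from $\sigma_u=a$. This is the upward belief-propagation message. The *memory* of $u$ is
$$t_u=1-\frac{\min_a\mu_u(a)}{\max_a\mu_u(a)}\in[0,1].$$
Let $\mathcal G_u$ be generated by the labels of all nodes not strictly below $u$, together with the protection status of all terms whose windows are not contained in the span of $u$. Define
$$\eta_k=\max_{u\text{ at level }k}\ \big\|\mathbb E_\pi[t_u\mid\mathcal G_u]\big\|_\infty .$$

**Theorem 2 (finite range, any strength).** *Let $H$ have range $r$ and strength $\beta$. Suppose that the model is stable above $k_0$ and that $\eta_{k_0}\le p$. No assumption is needed if $K\le k_0$. Then there is $c=c(S,R_{\min},r,\beta,k_0)>0$ such that, for every law $\nu$,*
$$D(\nu U_H\,\|\,P_H)\le(1-c)\,D(\nu\,\|\,P_H),$$
*where $D$ is relative entropy. In particular, $t_{\rm mix}(\delta)=O(\log(d/\delta))$.*

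**Theorem 3 (any geometry, weak strength).** *If the model is stable above level $0$ and $\|H\|_{800S^3}\le1$, then $t_{\rm mix}(\delta)\le\lceil\log_2(d/\delta)\rceil$.*

Some smallness is needed in Theorem 3 unless $\mathrm{NP}=\mathrm{RP}$. Indeed, the uniform distribution is a stable model, and pair energies include the hard antiferromagnetic Ising instances of [16].

We prove Theorem 2 in Section 4 and Theorem 3 in Appendix A. Appendix B deduces the upper bounds of Theorem 1, and Section 5 proves its lower bounds.

### 3.3 High-level latents forget the protected tokens

Put $\lambda_k=3S\epsilon_k+1/20$. We have $\lambda_k\le1/8$ at good levels and $\lambda_k\le4S$ at all levels. Since $(32S)^\gamma=2$, stability gives
$$\prod_{j=k_0+1}^k\lambda_j\le4^{-(k-k_0)}\qquad(k_0\le k<K).\tag{2}$$

**Lemma 1.** *Let $u$ be at level $k$. With sums over its children, put $T=\sum_wt_w$ and $Q=\sum_{w<w'}t_wt_{w'}$. Let $\phi(t)=\min(t,1/10)$.*

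1. *$t_u\le T$, and $t_u\le\epsilon_k+T-t_z$ for every child $z$.*
2. *$t_u\le3\epsilon_kT+9Q$.*
3. *$\phi(t_u)\le\sum_w\phi(t_w)$. If level $k$ is good, then $\phi(t_u)\le\frac45\sum_w\phi(t_w)$.*

**Proof.** Rescale each $\mu_w$ to have maximum $1$. Up to a constant factor, $\mu_u(a)=\mathbb E_a\prod_w\mu_w(\sigma_w)$, where $\mathbb E_a$ is expectation under $R_u(a,\cdot)$.

(1) The product lies in $[1-T,1]$, which gives the first bound. The second follows from
$$\mu_u(a')\ge\prod_{w\ne z}(1-t_w)\,\mathbb E_{a'}\mu_z\ge(1-\epsilon_k)\prod_{w\ne z}(1-t_w)\,\mu_u(a).$$

(2) If some $t_z\ge1/3$, part 1 gives $t_u\le3t_z(\epsilon_k+T-t_z)\le3\epsilon_kT+3Q$. If all $t_w<1/3$ and $T>2/3$, then $2Q\ge T(T-1/3)>2/9$, so $9Q>1$.

It remains to treat $T\le2/3$. Put $g_w=1-\mu_w(\sigma_w)\in[0,t_w]$. Then
$$1-\sum_wg_w\le\prod_w(1-g_w)\le1-\sum_wg_w+Q,\qquad|\mathbb E_ag_w-\mathbb E_{a'}g_w|\le\epsilon_kt_w.$$
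Thus $\mu_u$ oscillates by at most $\epsilon_kT+Q$, and its maximum is at least $1/3$.

(3) The first claim follows from $t_u\le T$ and the subadditivity of $\phi$. The second is immediate if $\sum_w\phi(t_w)\ge1/8$, so assume the contrary. If all $t_w\le1/10$, part 2 gives $t_u\le(3/200+9/16)T\le\frac45T$. Otherwise some $t_z>1/10$ and $T-t_z<1/40$. Part 1 then gives $t_u\le3/100\le\frac45\phi(t_z)$. $\square$

The next lemma says that memory decays with height, and that restoring it is expensive in relative entropy. Write $Y_u$ for the pinned positions and tokens in the span of $u$.

**Lemma 2.** *Assume stability above $k_0<K$ and $\eta_{k_0}\le p$.*

1. *$\eta_k\le p\,4^{-(k-k_0)}$ for $k_0\le k<K$.*
2. *Let $u$ be at level $k>k_0$, and let $\pi'$ be the law of $Y_u$ under $\pi$ conditioned on an event in $\mathcal G_u$. For every law $\nu'$ of $Y_u$, the total memory $T$ of the children of $u$ satisfies*
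$$\mathbb E_{\nu'}T\le\zeta_k\big(1+D(\nu'\|\pi')\big),\qquad\zeta_k=13\,(4/5)^{\gamma(k-1-k_0)}.$$

**Proof.** If $z$ is below $u$, then $\mathcal G_u\subset\mathcal G_z$. If $z$ and $z'$ have disjoint spans, then $t_{z'}$ is $\mathcal G_z$-measurable. Successive conditioning in Lemma 1(2) therefore gives
$$\eta_k\le\big(3S\epsilon_k+\tfrac92S^2\eta_{k-1}\big)\eta_{k-1}.$$
This is at most $\lambda_k\eta_{k-1}$ when $\eta_{k-1}\le p$. Induction and (2) prove part 1.

For part 2, put $n=k-1-k_0$ and $j=\lfloor2\gamma n\rfloor\le n$. Let $V=\sum_zt_z$, summed over the descendants of $u$ at level $k-1-j$. At least $\gamma n-1$ of the levels $k-j,\dots,k-1$ are good. Since $\phi(t)\le t\le10\phi(t)$, Lemma 1(3) gives $T\le\zeta_kV$.

Using $e^t\le1+2t$ on $[0,1]$ and conditioning successively on the $\mathcal G_z$, we get
$$\log\mathbb E_{\pi'}e^V\le2S^{j+1}\eta_{k-1-j}\le2Sp\,(4S)^j4^{-n}\le1.$$
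The entropy inequality $\mathbb E_{\nu'}V\le D(\nu'\|\pi')+\log\mathbb E_{\pi'}e^V$ completes the proof. $\square$

## 4 Forgetting implies entropy contraction

We now prove Theorem 2. Extend $\nu$ by $\nu(\sigma,\omega)=\nu(x)\pi(\sigma,\omega\mid x)$. For random variables $X,Z$, write
$$D(X\mid Z)=\mathbb E_\nu D\big(\nu(X\in\cdot\mid Z)\,\|\,\pi(X\in\cdot\mid Z)\big).$$
The two laws generate $Y$ from $\sigma$ in the same way, so the chain rule gives
$$D(\nu\|P_H)=D(\sigma)=D(Y)+D(\sigma\mid Y).$$
By data processing, $D(\nu U_H\|P_H)\le D(Y)$. It therefore suffices to prove
$$D(\sigma)\le C\,D(\sigma\mid Y).\tag{3}$$
The mixing bound then follows from Pinsker's inequality and $\log(1/P_H(x))\le d(\beta+\log(1/R_{\min}))$.

We will use the *Doeblin bound*, a consequence of joint convexity. If every row of a channel dominates $c$ times one fixed probability vector, the channel contracts relative entropy by a factor $1-c$.

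We may average the root rule over the root label and make that label constant. This preserves $P$ and the hypotheses, and at worst squares $R_{\min}$.

Let $k_1>k_0$ be a constant with $2^{k_1}\ge r$, to be fixed below. If $K\le k_1$, then $\omega=\emptyset$ has probability at least $e^{-\beta S^{k_1}}$ from every sentence, and the Doeblin bound proves (3). So assume $K>k_1$.

### 4.1 The subtrees at one level form a Markov chain

Fix $k\ge k_1$, and let $\sigma^{(k)}$ denote the labels at levels $k$ and above. Number the level-$k$ nodes $u=1,2,\dots$ from left to right. Let the *block* $B_u$ consist of the labels strictly below $u$.

Each window meets at most two consecutive spans. All windows crossing a given boundary share a position. Hence
$$\pi(B_1,B_2,\dots\mid\sigma^{(k)})\propto\prod_up_u(B_u)\prod_u\kappa_u(B_u,B_{u+1}),\qquad1\le\kappa_u\le e^\beta,\tag{4}$$
for nonnegative weights $p_u$. This is a Markov chain. For each of its transitions, in either direction, there is a probability vector $q$ with
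$$e^{-\beta}q(b')\le\pi(b'\mid b)\le e^\beta q(b').\tag{5}$$

**Lemma 3.** *If a pair $(B,B')$ satisfies (5) under $\pi$, then for every law $\nu$ of the pair,*
$$D(B')\le(1-c_0)D(B)+C_0D(B'\mid B),$$
*where $c_0>0$ and $C_0\ge1$ depend only on $\beta$.*

**Proof.** Let $\tilde\nu(b')=\sum_b\nu(b)\pi(b'\mid b)$ and $g=\tilde\nu/\pi_{B'}\le e^{2\beta}$. Convexity gives $D(\nu_{B'}\|\tilde\nu)\le D(B'\mid B)$. The Doeblin bound gives $D(\tilde\nu\|\pi_{B'})\le(1-e^{-\beta})D(B)$. For $\tau>0$, the entropy inequality yields
$$D(B')=D(\nu_{B'}\|\tilde\nu)+\mathbb E_\nu\log g\le(1+\tau^{-1})D(\nu_{B'}\|\tilde\nu)+\tau^{-1}\log\mathbb E_\pi g^{1+\tau}.$$
Comparing second derivatives on $(0,e^{2\beta}]$ shows that
$$\frac{g^{1+\tau}-1-(1+\tau)(g-1)}\tau\le(1+\tau)e^{2\beta\tau}\,(g\log g-g+1).$$
Since $\mathbb E_\pi g=1$ and $\log y\le y-1$, it follows that
$$\tau^{-1}\log\mathbb E_\pi g^{1+\tau}\le(1+\tau)e^{2\beta\tau}(1-e^{-\beta})D(B).$$
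Choose $\tau$ so small that this coefficient is below $1$. $\square$

Put $F_u=(\sigma^{(k)},A_1,\dots,A_{u-1})$. We claim that
$$\sum_uD(Y_u\mid F_u)\le C_1D(\sigma),\tag{6}$$
with $C_1$ depending only on $\beta$, and in particular not on $k$.

Let $\mathcal A_u=D(B_u\mid F_u)$ and $\mathcal B_u=D(B_u\mid\sigma^{(k)},B_1,\dots,B_{u-1})$, with terms outside the index range equal to zero. The chain rule gives $\sum_u\mathcal B_u\le D(\sigma)$ and $D(B_{u-1}\mid F_u)\le\mathcal A_{u-1}$. Convexity and the Markov property of $\pi$ give
$$D(B_u\mid F_u,B_{u-1})\le\mathcal B_u,\qquad D(B_{u+1}\mid F_u,B_{u-1},B_u)\le\mathcal B_{u+1}.$$
Lemma 3, applied conditionally on $F_u$, gives $\mathcal A_u\le(1-c_0)\mathcal A_{u-1}+C_0\mathcal B_u$. Thus $\sum_u\mathcal A_u\le(C_0/c_0)D(\sigma)$.

Finally, $Y_u$ is generated from $(B_{u-1},B_u,B_{u+1})$ by the same channel under both laws. Therefore $D(Y_u\mid F_u)\le\mathcal A_{u-1}+\mathcal B_u+\mathcal B_{u+1}$. Summing over $u$ proves (6).

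### 4.2 High levels

Let $u$ be at level $k>k_1$. Fix a value of $F_u$, which is $\mathcal G_u$-measurable, and denote the conditional laws by $\nu'$ and $\pi'$. Write $R=R_u(\sigma_u,\cdot)$, and let $D_Y$ be the relative entropy between the laws of $Y_u$ under $\nu'$ and $\pi'$.

Given $Y$, the energy drops out of $\pi$. Consequently
$$\psi(b):=\pi'(A_u=b\mid Y)\propto R(b)\prod_w\mu_w(b_w)$$
depends on $Y$ only through $Y_u$, and $\psi\ge(1-T)R$. This implies $\|\psi-R\|_1\le2\min(1,T)$. With Lemma 2(1), it also implies $\pi'(A_u=b)\ge R_{\min}/2$ on the support of $R$.

Decompose
$$\nu'_{A_u}-\pi'_{A_u}=\mathbb E_{\nu'}\big[\nu'(A_u\in\cdot\mid Y)-\psi\big]+(\mathbb E_{\nu'}-\mathbb E_{\pi'})[\psi-R].$$
By Pinsker's inequality, the squared $\ell^1$ norm of the first term is at most $2\,\mathbb E_{\nu'}D(\nu'(A_u\in\cdot\mid Y)\|\psi)$.

For the second term, use Cauchy–Schwarz over the values $y$ of $Y_u$, followed by Lemma 2(2). Its squared $\ell^1$ norm is at most
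$$8\,(\mathbb E_{\nu'}T+\mathbb E_{\pi'}T)\sum_y\Big(\sqrt{\nu'(y)}-\sqrt{\pi'(y)}\Big)^2\le8\zeta_k(2+D_Y)\min(2,D_Y)\le32\zeta_kD_Y.$$

Relative entropy is at most the $\chi^2$ divergence, which here is at most $(2/R_{\min})\|\nu'_{A_u}-\pi'_{A_u}\|_1^2$. Averaging over $F_u$ gives
$$D(A_u\mid F_u)\le\frac8{R_{\min}}D(A_u\mid F_u,Y)+\frac{128\,\zeta_k}{R_{\min}}D(Y_u\mid F_u).$$
Now fix $k_1$ so large that $128\,C_1R_{\min}^{-1}\sum_{k>k_1}\zeta_k\le1/2$. Sum over all nodes above level $k_1$, using the chain rule and (6):
$$D(\sigma^{(k_1)})\le\frac8{R_{\min}}D(\sigma^{(k_1)}\mid Y)+\frac12D(\sigma).\tag{7}$$

### 4.3 Low levels

We use the following special case of the block factorization theorem [12, Theorem 1.7].

> Consider a finite nearest-neighbor spin system $\pi$ on a path. Suppose that, under every pinning, each allowed value of each spin has probability at least $b_0$. Suppose also that, under every pinning, the matrix with entries $\pi(B_w=b'\mid B_u=b)-\pi(B_w=b')$ for $w\ne u$, and $0$ for $w=u$, has largest eigenvalue at most $M$. Then, for every $\nu$,
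> $$D(\text{all})\le C(b_0,M)\,\big[D(\text{even}\mid\text{odd})+D(\text{odd}\mid\text{even})\big].$$

Apply this to (4) with $k=k_1$. The couplings can be made symmetric, as in [12], by giving even and odd sites disjoint alphabets. We may take $b_0=(R_{\min}e^{-\beta})^{S^{k_1}}$. Pinning blocks leaves independent chains of the form (4). By (5), their total variation influences at distance $n$ are at most $(1-e^{-\beta})^n$. Bounding absolute row sums shows that we may take $M=4e^\beta$.

Now condition on $\sigma^{(k_1)}$ and the odd blocks. Under $\pi$ the even blocks are independent, and each window meets at most one of them. Apart from independent noise, $Y$ is therefore the output of a product channel acting on the even blocks.

Each factor outputs "nothing protected" with probability at least $c_1=e^{-\beta S^{k_1}}$, whatever its input. It can thus be simulated from an erasure channel with erasure probability $c_1$. By Shearer's inequality for a product reference measure, the product channel contracts relative entropy by $1-c_1$. Hence
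$$c_1D(\text{even}\mid\text{odd},\sigma^{(k_1)})\le D(\text{even}\mid\text{odd},\sigma^{(k_1)},Y)\le D(\sigma\mid\sigma^{(k_1)},Y).$$
The same holds with the parities exchanged, so
$$D(\sigma\mid\sigma^{(k_1)})\le C_2\,D(\sigma\mid\sigma^{(k_1)},Y).\tag{8}$$
Adding (7) and (8) proves (3), and with it Theorem 2. $\square$

## 5 Metropolis U-turns freeze the class at every magnitude

We prove the lower bounds of Theorem 1. The mechanism is that a move changing few tokens rarely changes the class, while a move changing many tokens is rarely accepted.

### 5.1 Acceptance decays exponentially with distance

We select the word score by planting, a device familiar from random constraint satisfaction [17]. Draw $x\sim P$, and then draw $G=(G_1,\dots,G_d)$ from
$$q(G\mid x)=\prod_i\frac{2^{1-v}\,e^{\beta\mathbf 1\{x_i\in G_i\}}}{1+e^\beta}.$$
Given $G$, the law of $x$ is exactly $P_H$. The proposal $x'$ is independent of $G$ given $x$. With $|x-x'|$ denoting Hamming distance, its mean acceptance probability is
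$$\sum_G\min\big(q(G\mid x),q(G\mid x')\big)\le\sum_G\sqrt{q(G\mid x)q(G\mid x')}=\varrho^{|x-x'|},$$
where
$$\varrho=\frac{(1+e^{\beta/2})^2}{2(1+e^\beta)}<1.$$

Let $\Theta_j(G)$ be the stationary probability that a Metropolis step of size $j$ changes the class. Averaging over $G$ shows that a single $G$ satisfies
$$\sum_{j=0}^d\Theta_j(G)\le\Theta:=\sum_{j=0}^d\mathbb E_j\big[\varrho^{|x-x'|}\,\mathbf 1\{x,x'\text{ have different classes}\}\big].\tag{9}$$
Here $\mathbb E_j$ refers to an unsteered U-turn of size $j$ from $x\sim P$. Every Metropolis step preserves $P_H$. Under any schedule, the probability of a class change within $n$ steps is therefore at most $n\Theta$.

The classes remain balanced. In both regimes, Appendix B verifies the hypotheses of Lemma 2 for all the word scores under consideration. Lemmas 1(1) and 2(1) give $\mathbb E_\pi t_{\rm root}\le Sp\le1/200$. Thus
$$P_H(\text{class}=a)=\mathbb E_\pi\frac{\mu_{\rm root}(a)}{\sum_c\mu_{\rm root}(c)}\ge\frac{199}{200\,v},$$
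and each class has probability at most $1/v+1/200\le1/4$.

So $H$ traps Metropolis for $1/(4\Theta)$ steps. It remains to bound $\Theta$.

### 5.2 Sparse rules

Call a stage of $\ell_1$ consecutive levels *separating* if any two valid strings at its bottom with different top labels differ in at least two positions.

A violation is specified by a path through the stage, two bottom labels, and the sibling labels along the path. At each level it requires two distinct tuples both to be rules. Given the lower levels, this has probability at most $f^2$. A stage thus fails to separate with probability at most
$$v^2\,(s\,v^{s-1}f^2)^{\ell_1}=v^2\,(sm^2/v^{s-1})^{\ell_1}.$$
This is $o(1)$ for a fixed $\ell_1>2/(s-1-2\theta)$.

Disjoint stages are independent and identically distributed. The maximal ergodic inequality for i.i.d. indicators $Z_i$ states that
$$\Pr\Big(\sup_n\frac1n\sum_{i\le n}Z_i>a\Big)\le\frac{\mathbb EZ_1}a.\tag{10}$$
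So, with probability $1-o(1)$, at least half of the first $n$ stages separate, for every $n$.

Consider two sentences of different classes and descend from the root. The number of differing labels never decreases, and it at least doubles across each separating stage. The sentences therefore differ in at least $2^{\lfloor L/\ell_1\rfloor/2}\ge d^{2\xi}/2$ positions, where $\xi=\log2/(4\ell_1\log s)$. Hence $\Theta\le(d+1)\varrho^{d^{2\xi}/2}$, which proves (b)(2). $\square$

This also shows why worst-case influence bounds fail. Take a closest pair of sentences from different classes and pin the positions where they agree. Completions with different classes then differ at every free position, so each free token constrains all the others.

### 5.3 Fixed density

**Small masks rarely change the class.** Fix a nonempty mask $J$. For a node $u$, define
$$O_u(a,a')=\sum_y\sqrt{P(y\mid\sigma_u=a)P(y\mid\sigma_u=a')},\qquad\tau_u=\frac1v\sum_{a\ne a'}O_u(a,a'),$$
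where $y$ ranges over the values of the unmasked tokens below $u$. We have $O_u(a,a)=1$ and $1+\tau_u\le v$. At a leaf, $\tau_u$ equals $v-1$ if the leaf is masked and $0$ otherwise.

The proposal changes the class with probability
$$\frac1v\sum_y\sum_{a\ne a'}\frac{P(y\mid a)P(y\mid a')}{\sum_cP(y\mid c)}\le\tau_{\rm root}.$$

Let $w_1,\dots,w_s$ be the children of $u$. Subadditivity of the square root gives
$$O_u(a,a')\le\frac1m\sum_{b,b'}\prod_iO_{w_i}(b_i,b'_i),$$
where $b$ and $b'$ run over the rules of $a$ and $a'$. Two given distinct tuples are both rules with probability at most $f^2$. Since $f^2v^s/(mv)=f$, we obtain
$$\mathbb E[\tau_u\mid\text{lower rules}]\le f\Big(\prod_i(1+\tau_{w_i})-1\Big)\le f\Big(\tau_z+v^{s-1}\sum_{w\ne z}\tau_w\Big)$$
for any child $z$. The last step telescopes the product, starting from $z$.

Choose $z$ to be a child with the most masked leaves. Moving up from any other child at least doubles the number of masked leaves. Each path from a masked leaf to the root therefore pays the factor $v^{s-1}$ at most $\log_2|J|$ times, and
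$$\mathbb E\,\tau_{\rm root}\le f^L\,|J|\,v^{1+(s-1)\log_2|J|}.$$
Average over the mask scheme and sum over $j\le L^2$. By Markov's inequality and Borel–Cantelli, these sizes almost surely contribute at most $L^{C'}f^L$ to (9) for all large $L$, where $C'=C'(s,v)$.

**Large masks change many tokens.** Fix a level-1 symbol and a coordinate. Revealing its rules one at a time shows that the probability that no two of them differ only in this coordinate is at most
$$\prod_{l<m}\big(1-l(v-1)v^{-s}\big)=e^{-\Omega(v^{s-1})}.$$
With probability $1-o(1)$, we can thus designate such a pair of rules for every symbol and coordinate.

At least $|J|/s$ level-1 nodes have a masked child. Choose one masked coordinate in each, and call the node *loose* if $x$ uses a rule of the corresponding designated pair. Given the level-1 labels of $x$, these nodes are independently loose with probability $2/m$.

Given $x$ and the level-1 labels of $x'$, the bottom tuples of $x'$ are independent and uniform among the rules compatible with the pins. A loose tuple is therefore reproduced with probability at most $1/2$. It follows that
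$$\mathbb E\,\varrho^{|x-x'|}\le\Big(1-\frac{1-\varrho}m\Big)^{|J|/s}.$$
The sizes $j>L^2$ thus contribute at most $d\,e^{-(1-\varrho)L^2/(ms)}$ to (9), which is below $f^L$ for large $L$.

Altogether $\Theta\le2L^{C'}f^L$. Since $f^{-L}=d^{\log_s(1/f)}$, this proves (a)(2). $\square$

## 6 Conclusion

In the large-vocabulary RHM, the trade-off described in [1] cannot in general be tuned away. A weak additive energy can freeze the class of the Metropolis chain under every prescribed schedule of magnitudes. For the same energies and the same denoiser, letting the energy choose the mask gives logarithmic mixing. At fixed rule density this extends to finite-range energies of any fixed strength, once the vocabulary is large enough.

**Future directions.** Theorem 2 suggests a test on real data: apply one steered U-turn and check whether deep representations are forgotten. On the theoretical side, the main open case is that of strong energies on sparse grammars, where the protected tokens may determine the class.

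**Limitations.** The denoiser is exact and the tree is fixed. The steered chain needs an explicit decomposition of $H$ into terms. The constant in Theorem 2 is independent of $d$ but can be very large, and in Theorem 1(a) it depends on $v$. The lower bounds concern suitably chosen word scores and mixing from worst-case or target-distributed starts. They do not cover specially prepared initial laws or schedules that adapt to the trajectory.

## References

[1] H. Kang, N. I. Levi, C. E. Wegner, D. J. Korchinski, M. Wyart. Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006.

[2] F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*, 2024.

[3] A. Sclocchi, A. Favero, M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. arXiv:2402.16991.

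[4] A. Sclocchi, A. Favero, N. I. Levi, M. Wyart. Probing the latent hierarchical structure of data via diffusion models. arXiv:2410.13770.

[5] P. Phunyaphibarn, M. Sung. Reward-guided discrete diffusion via clean-sample Markov chain for molecule and biological sequence design. arXiv:2602.09424.

[6] K. Jeon, T.-D. Vuong, M. Tao. VGB for masked diffusion model: efficient test-time scaling for reward satisfaction and sample editing. arXiv:2606.28301.

[7] Y. Lou, X. Wang, M. Chen, C.-H. Rhee. MCMC-guided remasking for discrete diffusion: bias-controlled parallel inference. arXiv:2612.39913.

[8] R. H. Swendsen, J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.*, 1987.

[9] R. G. Edwards, A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[10] X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS*, 2021.

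[11] X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen–Wang dynamics. arXiv:2604.10525.

[12] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *Electron. J. Probab.*, 2022. Numbering as in arXiv:2103.07459.

[13] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 2005.

[14] F. Martinelli, A. Sinclair, D. Weitz. Glauber dynamics on trees: boundary conditions and mixing time. *Commun. Math. Phys.*, 2004.

[15] A. Sly, Y. Zhang. Glauber dynamics of colorings on trees. arXiv:1412.3156.

[16] A. Sly, N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. *FOCS*, 2012.

[17] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

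[18] R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

[19] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 2007.

## Appendix A. Weak energies with arbitrary windows

We prove Theorem 3 by adding one pin at a time, in the spirit of path coupling [18] and coupling independence (see [11]). The influence of a pin is bounded only on average. Let $W$ be the Wasserstein distance for the Hamming metric.

**A polynomial bound on memory.** Introduce one variable $y_i$ per leaf and set $\Phi_i=y_i$. For $u$ at level $k$, set
$$\Phi_u=3\epsilon_k\sum_w\Phi_w+9\sum_{w<w'}\Phi_w\Phi_{w'}.$$
These polynomials are multilinear with nonnegative coefficients. By Lemma 1(2), $t_u\le\Phi_u(\mathbf 1_\Lambda)$ for any valid pins contained in $\Lambda$. The induction of Lemma 2(1) gives $\Phi_u(p,\dots,p)\le p$ for every $u$ below the root.

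**The influence of one pin.** Let $i=u_0,u_1,\dots,u_K$ be the path from leaf $i$ to the root. Let $\mathcal S_j$ be the set of siblings of $u_{j-1}$, and define
$$\Psi_i=\sum_{k=1}^KS^k\prod_{j=1}^{k-1}\Big(\epsilon_j+\sum_{w\in\mathcal S_j}\Phi_w\Big).$$
This is again multilinear with nonnegative coefficients. Since $S(\epsilon_j+Sp)\le\lambda_j$, equation (2) gives $\Psi_i(p,\dots,p)\le2S$. We claim that, for every valid $x$ and every $E\subset\Lambda$,
$$W\big(P(\cdot\mid x_E),P(\cdot\mid x_{E\cup\{i\}})\big)\le\Psi_i(\mathbf 1_\Lambda).\tag{11}$$

Under both laws, the labels along the path form an upward Markov chain with the same transitions. The transition from $c$ at $u_{j-1}$ to $a$ at $u_j$ is proportional to $\kappa(a)N(a,c)$. Here $\kappa(a)$ is the joint probability of $\sigma_{u_j}=a$ and the pins outside the span of $u_j$, and
$$N(a,c)=\mathbb E_a\Big[\mathbf 1\{\sigma_{u_{j-1}}=c\}\prod_{w\in\mathcal S_j}\mu_w(\sigma_w)\Big].$$
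Normalize the messages to have maximum $1$. Put $M(c)=\max_aP(\sigma_{u_{j-1}}=c\mid\sigma_{u_j}=a)$ and $\delta_j=\epsilon_j+\sum_{w\in\mathcal S_j}t_w$. Then
$$(1-\delta_j)M(c)\le N(a,c)\le M(c).$$
Every row of the transition therefore dominates $(1-\delta_j)\kappa/\sum_a\kappa(a)$. So the two chains can be made to agree at step $j$ with conditional probability at least $1-\delta_j$.

If they first agree at $u_k$, couple everything outside its span identically. The sentences then differ in at most $S^k$ positions, and they never differ in more than $S^K$. Summing over $k$ proves (11).

**Protected sets are sparse.** Generate the protections using independent uniform variables, one per term. Let $\omega^*$ contain the terms whose variables fall below $1-e^{-\bar h_\alpha}$, and let $\Lambda^*$ be the union of their windows. Then $\Lambda\subset\Lambda^*$ from every sentence.

We have $\Pr(E\subset\Lambda^*)\le p^{|E|}$ by induction on $|E|$. Indeed, fix $i\in E$. The event $E\setminus I_\alpha\subset\Lambda^*$ is independent of the event $\alpha\in\omega^*$, so
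$$\Pr(E\subset\Lambda^*)\le\sum_{\alpha:\,i\in I_\alpha}\bar h_\alpha\,p^{|E|-|I_\alpha|}\le p^{|E|}.$$
The same independence, applied to each monomial of $\Psi_i$, gives
$$\mathbb E\big[\mathbf 1\{\alpha\in\omega^*\}\,\Psi_i(\mathbf 1_{\Lambda^*})\big]\le2S\,\bar h_\alpha\,p^{-|I_\alpha|}.\tag{12}$$

**Contraction.** Run stage 1 from valid sentences $x$ and $x'$ with the same uniform variables. Protected windows on which the sentences agree give common pins. Starting from these, add the remaining pins of either sentence one at a time. By (11), (12) and the convexity of $W$,
$$W\big(U_H(x,\cdot),U_H(x',\cdot)\big)\le\sum_{i:\,x_i\ne x'_i}\ \sum_{\alpha:\,i\in I_\alpha}4S\,|I_\alpha|\,\bar h_\alpha\,p^{-|I_\alpha|}\le\frac12|x-x'|.$$
The last step uses $8Sn\le(8S)^n$ for $n\ge1$ and $8S/p=800S^3$. After $n$ steps, the total variation distance to $P_H$ is thus at most $d\,2^{-n}$. $\square$

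## Appendix B. Estimates for random production rules

We use the following inequality [19, Proposition 1.1]. If $X=\sum_ig_{i,\varsigma(i)}$, where $\varsigma$ is a uniform permutation and $g_{ij}\in[0,1]$, then
$$\Pr(|X-\mathbb EX|\ge t)\le2\exp\!\Big(-\frac{t^2}{4\mathbb EX+2t}\Big).$$
A random injection extends to a random permutation. So let $X$ be a sum of weights in $[0,g_*]$ over the rules of one level, with the weights independent of those rules. Except with probability smaller than every inverse power of $v$,
$$|X-\mathbb EX|\le\log^2v\,\big(\sqrt{g_*\mathbb EX}+g_*\big).\tag{13}$$

### B.1 Stability

Assume $m\ge v^\theta$ with $\theta>0$. At fixed density we may take $\theta=1/2$.

Start from a fixed label and descend along a fixed path. Let $q_j$ be the law of the label after $j$ steps, and put $N_j=v\|q_j\|_\infty$, so that $N_0=v$. The vector $q_j$ is independent of the rules used in the next step. Apply (13) with $g_*=\|q_j\|_\infty/m$ and mean $1/v$:
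$$|v\,q_{j+1}(c)-1|\le\log^2v\,\big(\sqrt{N_j/m}+N_j/m\big).$$
Distinguishing whether $N_j/m\le v^{-\theta/2}$ gives $N_{j+1}\le\max(2,\,3N_jv^{-\theta/2})$ for large $v$. Thus $N_j\le2$ after $\lceil3/\theta\rceil$ steps. After one more step, all probabilities are $(1+o(1))/v$. A union bound makes this uniform over labels and paths.

Group the levels from the bottom into blocks of height $\ell_*=\lceil3/\theta\rceil+1$, allowing the top block to be shorter. This gives a hierarchical model with $S=s^{\ell_*}$ and $R_{\min}\ge\min(1/v,m^{-S})$. Its levels below the root are i.i.d., and each is good with probability $1-o(1)$. By (10), for any fixed $k_0$, it is stable above $k_0$ for all $L$ simultaneously, with probability $1-o(1)$.

Taking $k_0=0$ and $\Gamma=800S^3$, Theorem 3 proves Theorem 1(b)(1). A word score of strength $\beta\le1/\Gamma$ also has $\eta_0\le\beta\le p$, as required in Section 5.1.

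### B.2 Forgetting at fixed density and any strength

Assume $f\ge f_0$, and fix a height $\ell_0$ in the original $s$-ary tree. Normalize nonzero messages to sum to $1$. We claim that, with probability $1-o(1)$, the following hold for all nodes $u$ at heights $\ell\le\ell_0$ and all pins with nonzero message.

1. If some leaf in the span of $u$ is masked, then $\|\mu_u\|_\infty\le(\log v)^{3\ell}/v$.
2. If two children of $u$ each have a masked leaf in their span, then $t_u=o(1)$, uniformly.

There are at most $(v+1)^{s^{\ell_0}}$ pin patterns per height, so (13) applies to all of them at once. Claim 1 is trivial at $\ell=0$.

For the induction step, condition on the lower rules. The function $g(b)=\prod_i\mu_{w_i}(b_i)$ is a probability vector on $[v]^s$. The message $\mu_u(a)$ is proportional to $X_a$, the sum of $g(b)$ over the rules $b$ of $a$. We have $\mathbb EX_a=f/v$. Put $\varepsilon=(\log v)^{3(\ell-1)}/v$.

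If one child has a masked leaf, then $g\le\varepsilon$. By (13), $\sum_aX_a\ge f_0/2$ and $X_a\le3\varepsilon\log^2v$. This proves claim 1 for large $v$.

If two children have masked leaves, then $g\le\varepsilon^2$, and
$$|X_a-f/v|\le\log^2v\,\big(\varepsilon/\sqrt v+\varepsilon^2\big)=o(1/v).$$
This proves claim 2.

Now let $H$ have range $r$ and strength $\beta$, and let $u$ be at height $\ell_0=\ell_*k_0$. The span of each of its $s$ children contains $n_0=\lfloor s^{\ell_0-1}/r\rfloor-2$ positions such that no window contains two of them, and every window containing one of them lies inside that span. Given $\sigma$ and $\mathcal G_u$, these positions are masked independently, each with probability at least $e^{-\beta}$. Claim 2 gives
$$\eta_{k_0}\le2(1-e^{-\beta})^{n_0}+o(1),$$
uniformly in $H$ and $L$.

Choose $k_0=k_0(s,r,\beta)$ so that the first term is at most $p/2$. Then $\eta_{k_0}\le p$ for large $v$. Together with Section B.1, Theorem 2 proves Theorem 1(a)(1). $\square$
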